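# Throughput of Data-Intensive Services over Edge Computing Networks with Finite Waiting Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-intensive service can process a live packet only when the static packets it needs are at the same server. Whatever comes first is held in a *waiting queue*, which existing throughput-optimal policies allow to grow without bound. We ask how much throughput survives if this queue is capped at $B$ packets. We consider single-function services with at most $\zeta$ static packets per live packet, on slotted networks with integer link capacities and in-degree at most $d$. Only waiting queues are capped, and inputs that originate at the processing node are not counted.

For fixed $\zeta$, $B=\lfloor\beta d\rfloor$ and $d\to\infty$, we determine the worst-case fraction of the stability region that can be kept. It tends to $2\beta/\zeta$ when $\beta\le\zeta/2$. When $\zeta/2<\beta<\zeta-1$, the loss is positive but exponentially small in $d$. When $\beta>\max\{\zeta/2,\zeta-1\}$, the loss is zero for all large $d$. For every $d$, a cap of $\zeta d$ loses nothing. These guarantees are attained, in the sense of rate stability, by a policy that does not know the arrival rates.

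## I. Introduction

Applications such as augmented reality combine a user's live stream with objects from cached databases. Cai, Llorca, Tulino and Molisch [1], [2] modeled this by sending the live and static packets of a request along separate paths to a common server. They characterized the stability region $\Lambda$ and proposed the control policy DI-DCNC. Their queuing system includes a waiting queue at each server, for packets whose partners are still in transit.

Work on dynamic control of such services treats this queue as unlimited. Destounis et al. [3] pair packets at computation nodes under backpressure. Most recently, Li et al. [4] showed for service DAGs that synchronization does not shrink the capacity region, using waiting pools that are rate stable but have no fixed size.

Finite memory has been studied in other settings. The finite-buffer policies of [5], [6] concern packets that need no partner. In the memory-limited quantum switch of [7], a stored resource lasts for one slot. For dataflow graphs, [8] computes the tradeoff between buffers and throughput one instance at a time. To our knowledge, none of this work says how large the waiting queue of a computing network must be, or what a smaller one costs.

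This paper answers both questions for single-function services with integer link capacities, in the worst case over networks of in-degree at most $d$ and merging ratios at most $\zeta$. The contributions are as follows:

- We find the asymptotic tradeoff between throughput and the cap. It is linear up to $\zeta/2$ packets per incoming link, where almost all throughput becomes available.
- We show that keeping *all* throughput takes $\max\{\zeta/2,\zeta-1\}+o(1)$ packets per incoming link. For large $\zeta$, removing an exponentially small loss therefore nearly doubles the memory.
- We give an online policy that attains these bounds. Its cap does not depend on the load, the link capacities or the number of clients.

Several tools are borrowed. Virtual queues with priority by progress come from [9], [1], and the drift argument is standard [10]. Shifted floor sequences are the regular sequences of [11], and scheduling by keeping vector sums near a line is surveyed in [12]. One converse uses the finite group of a linear programming basis, an idea of Gomory [13].

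## II. System Model

### A. Network and Service Model

The model is that of [1]. The network is a directed graph with a fixed placement of databases, and time is slotted. Link $(j,i)$ carries at most $C_{ji}$ packets per slot, where $C_{ji}$ is a positive integer. Node $i$ performs at most $C_i\ge0$ units of work per slot, and a job may span several slots.

Each of finitely many clients has a source, a destination and a single-function service $\phi$. A request consists of one live packet and $\zeta_\phi\ge1$ static packets from a given database. Once they are at one node, $r_\phi>0$ units of work turn them into $\xi_\phi$ output packets. The *merging ratio* $\zeta_\phi$ and the number $\xi_\phi$ are integers. Arrivals are bounded and i.i.d. over slots, with mean vector $\lambda$.

### B. Queuing System

Links have transmission queues. A packet that has crossed its last link stays in the waiting queue until all inputs of its request are present. The request then moves at once to the processing queue.

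We require every waiting queue to hold at most $B$ packets at the end of every slot. The other queues are unlimited. Inputs that originate at the processing node are not counted: a local static packet is copied when needed, and a local live packet stays with its client until then.

DI-DCNC respects no such cap. Take $\zeta_\phi=1$, a live link of capacity 1 and a static link of capacity 2. Let 0 or 2 requests arrive per slot, with mean $\lambda<1$. Static packets cross immediately, so the waiting queue equals the live backlog. This is a reflected random walk with stationary mean $\lambda/(2-2\lambda)$.

## III. Policy Space and Network Stability Region

### A. Policy Space

A policy assigns each request a *star route* (STAR) [1]. This consists of a processing node, a cache, and acyclic paths for the live, static and output packets. The policy also schedules links and processors, and it never drops or duplicates a packet. It *stabilizes* the network if the number of unfinished requests at time $t$ is $o(t)$ almost surely.

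Let $\Lambda$ be the set of $\lambda$ for which some probability distributions over STARs keep the mean load of every link and node within capacity. Up to its boundary, $\Lambda$ is the stability region without a cap [1, Theorem 1].

### B. Network Stability Region under a Cap

Consider all networks with in-degrees at most $d$ and merging ratios at most $\zeta$. Let $\eta(d,\zeta,B)$ be the supremum of the $\gamma\in[0,1]$ such that, in each of them, all arrivals with mean in $\gamma\Lambda$ can be stabilized under cap $B$.

**Theorem 1.** Fix an integer $\zeta\ge1$ and put $\beta^*=\max\{\zeta/2,\zeta-1\}$. For every $d$, we have $\eta=1$ if $B\ge\zeta d$, and $\eta<1$ if $B<\beta^*d$. If $B=\lfloor\beta d\rfloor$ with $\beta\ge0$ fixed, then as $d\to\infty$:

1. for $\beta\le\zeta/2$, $\ \eta=2\beta/\zeta-O(\sqrt{\log d/d})$;
2. for $\zeta/2<\beta<\zeta-1$, $\ 1-\eta=e^{-\Theta(d)}$;
3. for $\beta>\beta^*$, $\ \eta=1$ for all sufficiently large $d$.

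The second range is nonempty exactly when $\zeta\ge3$. We prove the converse bounds now, and achievability in Sections IV and V.

**Proposition 1.** We have $\eta\le 2B/(\zeta d)$. If $B<(\zeta-1)d$, then also $\eta\le1-1/(d\zeta^d)$.

*Proof.* Take nodes $1,\dots,d$, each with a unit-capacity link to a hub, and no other links. The hub is the only processor, has ample processing capacity, and is every destination. All merging ratios equal $\zeta$.

*First bound.* Let client $j$ have its source and the only copy of its database at node $j$. The rates $\lambda_j=1/(\zeta+1)$ lie in $\Lambda$. The $\zeta+1$ packets of a request cross in distinct slots, so together they wait for at least $1+\dots+\zeta$ slots. Stability at $\gamma\lambda$ therefore requires
$$\frac{\gamma d}{\zeta+1}\cdot\frac{\zeta(\zeta+1)}2\le B .$$

*Second bound.* Here $\zeta\ge2$. Store the database of client $j$ only at node $j$. Put its source at node $j+1$ if $j<d$, and at the hub if $j=d$. Its link usage is then $A_j=\zeta e_j+e_{j+1}$, with $e_{d+1}=0$. Define positive rates by $\zeta\lambda_j+\lambda_{j-1}=1$ and $\lambda_0=0$. They lie in $\Lambda$ and saturate every link.

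Let $s_j$ count the waiting packets that came over link $j$, and put
$$\Phi(s)=\sum_{j=1}^d(-\zeta)^{j-1}s_j \pmod{\zeta^d}.$$
Every $A_j$ lies in the kernel of $\Phi$. The kernel and the lattice generated by the $A_j$ both have index $\zeta^d$ in $\mathbb Z^d$, so they coincide.

In a slot with no idle link, $\Phi(s)$ increases by $\Phi(\mathbf 1)$, whichever requests become complete. This increment is $1$ modulo $\zeta$, so it is invertible modulo $\zeta^d$. During $\zeta^d$ consecutive such slots, $\Phi(s)$ thus takes every value, including $\Phi((\zeta-1)\mathbf 1)$. At that moment there are integers $n_j$, with $n_0=0$, such that
$$s_j=\zeta-1+\zeta n_j+n_{j-1}\ge0 .$$
If $n_j<0$, this forces $n_{j-1}\ge\zeta|n_j|-\zeta+1\ge|n_j|$. Hence all prefix sums of $(n_j)$ are nonnegative, and
$$\sum_j s_j=(\zeta-1)d+\zeta\sum_{j\le d}n_j+\sum_{j<d}n_j\ge(\zeta-1)d>B .$$

So some link is idle at least once in every $\zeta^d$ slots. Stability at $\gamma\lambda$ leaves each link idle for a fraction $1-\gamma$ of the time. Therefore $d(1-\gamma)\ge\zeta^{-d}$. ∎

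## IV. Proposed Algorithm

### A. Tasks and Blocks

We split a routed request into *tasks*. The last hops of all its inputs into the processing node form one task. Every other hop of a packet is a task, and so is the processing. The *level* of a task is the length of the longest chain of tasks that must precede it.

Fix a node, and let $C$ be the vector of capacities of its incoming links. The *type* of a transmission task into this node is the vector counting its packets on each of those links. The possible types are
$$a e_j\quad(1\le a\le\zeta+1),\qquad e_j+ae_l\quad(j\ne l,\ 1\le a\le\zeta).$$
Let $A$ be the matrix with these columns, and put
$$X=\{x\ge0: Ax=C\}.$$
The unit vectors are types, so every $x\ge0$ with $Ax\le C$ is dominated by a point of $X$. A vertex of $X$ is rational. The columns in its support are linearly independent, so there are at most $d$ of them.

A *block* is a finite schedule for the incoming links that respects their capacities and the cap. It begins and ends with an empty waiting queue. Omitting some of its tasks leaves a valid block.

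Call $\gamma\in(0,1]$ *achievable* if the following holds at every node. For every vertex $x$ of $X$ and every $F\ge1$, some block of $F$ slots delivers at least $\gamma Fx_\tau-O(1)$ tasks of each type $\tau$, with a constant independent of $F$.

### B. Virtual Network Decisions

Frame $f=1,2,\dots$ lasts $f$ slots. We keep a virtual queue $Q_\tau$ for each type at each node, and one for each processor. Load is measured in tasks for the former and in work for the latter. At the start of frame $f$, two decisions are made.

**Route selection.** Each client picks the STAR whose load has minimum $Q(f)$-weight, and uses it for the whole frame.

**Block selection.** Each node picks a vertex $x$ of $X$ that maximizes $\sum_\tau Q_\tau(f)x_\tau$, and takes the corresponding block of $f$ slots.

Let $\alpha_\tau(f)$ be the load arriving in the frame. Let $\mu_\tau(f)$ be the number of type-$\tau$ tasks in the block, or $fC_i$ for processor $i$. The update is
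$$Q(f+1)=[Q(f)+\alpha(f)-\mu(f)]^+,\qquad Q(1)=0 .$$

### C. Actual Network Decisions

A task is *ready* if, before the frame began, its request had arrived and its predecessors had finished. Each node fills its block with ready tasks, lowest level first within each type, and leaves unfilled positions empty. Processors serve ready tasks lowest level first, one task at a time within a level.

### D. Performance Analysis

**Theorem 2.** If $\gamma$ is achievable, this policy respects the cap and stabilizes every $\lambda\in\gamma\Lambda$.

*Proof.* The cap holds by the definition of a block.

Let $x^*$ be the mean load per slot under route probabilities that witness $\lambda\in\gamma\Lambda$. At each node, its transmission part is dominated by a point of $\gamma X$. The two selection rules therefore give
$$\mathbb E[Q\cdot\alpha\mid Q]\le f\,Q\cdot x^*\le Q\cdot\mu+O(\|Q\|_1).$$
Since $\alpha,\mu=O(f)$ and $\|Q(f)\|_1=O(f^2)$, the expected increase of $\|Q\|^2$ in frame $f$ is $O(f^2)$. Hence $\mathbb E\|Q(f)\|^2=O(f^3)$.

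By Markov's inequality and the Borel–Cantelli lemma, $Q(f)=o(f^2)$ almost surely along $f=n^2$. Between consecutive squares, $Q$ changes by $O(n^3)$. So $Q(f)=o(f^2)$ along all $f$.

Let $U_{\tau,\ell}(f)$ be the actual unfinished load of $\tau$ at levels at most $\ell$ when frame $f$ starts. Put $U_\ell=\sum_\tau U_{\tau,\ell}$ and $U_{-1}=0$. A task that is not ready has an unfinished predecessor of lower level. The part of $U_{\tau,\ell}$ that is not ready is thus at most $K(U_{\ell-1}+1)$, for a constant $K$.

In each frame, either all of $\mu_\tau$ is spent on levels at most $\ell$, or all ready load at those levels is cleared. Hence
$$U_{\tau,\ell}(f+1)\le\max\{U_{\tau,\ell}(f)-\mu_\tau(f),\ K(U_{\ell-1}(f)+1)\}+\alpha_\tau(f).$$
Unroll this to the last frame $g\le f$ in which the second term attains the maximum. Since $\sum_{h=g+1}^f(\alpha_\tau(h)-\mu_\tau(h))\le Q_\tau(f+1)$, we obtain
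$$U_{\tau,\ell}(f+1)\le K\max_{g\le f}\,(U_{\ell-1}(g)+1)+O(f)+Q_\tau(f+1).$$
Induction over the finitely many levels gives $U_\ell(f)=o(f^2)$. Frame $f$ starts at time $f(f-1)/2$ and has $O(f)$ arrivals, so the network is stable. ∎

## V. Construction of Blocks

We use McDiarmid's inequality [14]. If $Y$ is a function of at most $d$ independent variables, and changing any one of them changes $Y$ by at most $\zeta+1$, then for $y\ge0$,
$$\Pr(Y>\mathbb EY+y)\le\exp\!\Big(-\frac{2y^2}{(\zeta+1)^2d}\Big).\tag{1}$$

### A. Rounding with Phases

Let $T$ be a set of types with linearly independent columns, and restrict $A$ to these columns. Let $x>0$ satisfy $Ax\le C$. Given *phases* $\theta\in\mathbb R^T$, define
$$u(t)=\operatorname{frac}(tx+\theta),\qquad s(t)=\lfloor Au(t)\rfloor,\qquad W(t)=\sum_j s_j(t),$$
with fractional parts and floors taken coordinatewise.

**Lemma 1.**

(a) $W(t)\le\zeta|T|\le\zeta d$. If $\theta$ is uniform on $[0,1)^T$, then $\mathbb EW(t)\le\zeta|T|/2$.

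(b) Changing the phase of one type, or deleting that type, changes $W(t)$ by at most $\zeta+1$.

(c) For every $L\ge1$, some schedule on slots $1-\zeta d,\dots,L$ delivers $\lfloor Lx_\tau+\theta_\tau\rfloor-\lfloor\theta_\tau\rfloor$ tasks of each type $\tau$. At most $W(\max\{t,0\})$ packets wait after slot $t$, and none wait after slot $L$.

*Proof.* (a) Let $\rho_j$ be the sum of row $j$. By linear independence, at least $|T|$ rows are nonzero. Summing over nonzero rows,
$$\sum_j(\rho_j-1)\le(\zeta+1)|T|-|T|=\zeta|T| .$$
For each such row, $(Au)_j<\rho_j$, so $s_j\le\rho_j-1$. If $\theta$ is uniform, then $(Au)_j$ has mean $\rho_j/2$. Its fractional part is uniform, because the coefficients are integers. Thus $\mathbb Es_j=(\rho_j-1)/2$.

(b) The entry $s_j$ changes by at most $A_{j\tau}$.

(c) We may assume $\theta\in[0,1)^T$. Put
$$N(t)=\lfloor tx+\theta\rfloor,\qquad S(t)=\lfloor A(tx+\theta)\rfloor=AN(t)+s(t).$$
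The $n$th task of type $\tau$ is *due* at the first $t$ with $N_\tau(t)\ge n$. Keep the tasks due by time $L$.

Link $j$ sends their packets in order of due date. By the end of slot $t\ge0$ it has sent $S_j(t)$ packets, or all of them if there are fewer. This is feasible: $S_j(0)\le\zeta d$, and the increments of $S_j$ lie between $0$ and the integer capacity of the link.

Since $S(t)\ge AN(t)$, every task due by time $t$ is complete at time $t$. At most $s_j(t)$ other packets have crossed link $j$. ∎

Taking $\theta=0$ for a vertex of $X$ shows that **$\gamma=1$ is achievable whenever $B\ge\zeta d$.**

### B. Smaller Caps

**Proposition 2.** Let $p\in(0,1]$ satisfy $y:=B-p\zeta d/2-\zeta-1\ge0$. Then
$$\gamma=p\Big(1-4\sqrt{\zeta d}\;e^{-y^2/((\zeta+1)^2d)}\Big)$$
is achievable, provided it is positive.

*Proof.* Given a vertex $x$, keep each type in its support independently with probability $p$. Give it an independent uniform phase. By Lemma 1(a), $\mathbb EW(t)\le p\zeta d/2$.

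Conditioning on the choices for one type $\tau$ raises this mean by at most $\zeta+1$. By (1), the conditional probability that $W(t)>B$ is at most
$$q=e^{-2y^2/((\zeta+1)^2d)} .$$

Use the schedule of Lemma 1(c) if $W(t)\le B$ for all $0\le t\le L$, and stay idle otherwise. The number of type-$\tau$ tasks in that schedule depends only on the choices for $\tau$, and has mean $pLx_\tau$. The expected number delivered per slot is therefore at least
$$p\,x_\tau\big(1-(L+1)q-\zeta d/L\big).$$
With $L=\lceil\sqrt{\zeta d/q}\,\rceil$, the two subtracted terms total at most $4\sqrt{\zeta dq}$.

Only finitely many blocks can occur, all of length $L+\zeta d$. Concatenating them in proportion to their probabilities fills $F$ slots with a rounding loss of $O(1)$. ∎

### C. The Cap Needed for Zero Loss

To lose nothing, we need phases that work at all times. Random phases suffice for types whose rates have small denominators. For the others, we round some types from below and some from above. A link that carries both kinds saves one more packet than in Lemma 1(a).

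**Proposition 3.** Let $\zeta\ge2$, let $M\ge2$ be an integer, and put $\Pi=((\zeta+1)^M)!$. Then $\gamma=1$ is achievable if
$$B\ge(\zeta-1)d+4d/M+(\zeta+1)\sqrt{d\ln\Pi}.$$
For $\zeta=1$, it is achievable if $B\ge d/2+2\sqrt{d\ln2}$.

*Proof.* Fix a vertex $x$. Call a set $T$ of types in its support *integral* if $\sum_{\tau\in T}A_{j\tau}x_\tau$ is an integer for every link $j$. The whole support is integral, and so is the complement of an integral set. We can therefore partition the support into minimal nonempty integral sets, called *atoms*.

Give each atom its integer share of every link, and apply Lemma 1 to the atoms separately. It suffices to find phases with $\sum_TW_T(t)\le B$ for all $t$. An atom of $m$ types touches at least $m$ links. By minimality, its types connect these links. Assume first that $\zeta\ge2$.

**Step 1: atoms with $m\le M$.** The rates solve a nonsingular integer system whose determinant is at most $(\zeta+1)^M$ in absolute value. Hence $W_T$ has period $\Pi$. Choose uniform phases and put $G_T=W_T$. Then
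$$\mathbb EG_T(t)\le\zeta m/2\le(\zeta-1)m .$$

**Step 2: a tree for atoms with $m>M$.** View the links as vertices and the two-link types as edges. A spanning tree has at least $m-1$ edges, so at most one type is left over. Root the tree at a link of the leftover type, or anywhere if there is none. Call the root and the links of the leftover type *special*. There are at most two special links.

Each non-root link $j$ *owns* the type $\tau(j)$ that joins it to its parent. This type has coefficient $a_j$ at $j$ and $b_j$ at the parent.

A *leaf* is a non-special link with no children. At a leaf, $a_jx_{\tau(j)}$ is an integer. By minimality, $x_{\tau(j)}$ is not. So $2\le a_j\le\zeta$ and $b_j=1$.

**Step 3: phases and signs.** Give the leftover type phase 0. Working upward, set
$$\theta_{\tau(j)}=\frac1{a_j}\Big(z_j-\sum_{c\text{ child of }j}b_c\,\theta_{\tau(c)}\Big),$$
where the $z_j$ are independent and uniform on $\{0,\dots,a_j-1\}$. Then $(A(tx+\theta))_j$ is an integer for every non-root link $j$ and every $t$.

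Next assign signs. The leftover type and the types owned by leaves are *minus*. For any other non-root link $j$, again working upward, pick a non-leaf child $c$ and give $\tau(j)$ the sign opposite to that of $\tau(c)$. If there is no such child, $\tau(j)$ is *plus*.

Let $v_\tau(t)$ be the representative of $tx_\tau+\theta_\tau$ modulo 1 that lies in $[0,1)$ for minus types and in $(0,1]$ for plus types. It takes finitely many values. Now lower all plus phases by a sufficiently small $\varepsilon>0$. With the resulting phases, $s_j\le(Av)_j$ at every link. At every non-root link touched by a plus type, $(Av)_j$ is an integer and
$$s_j=(Av)_j-1 .$$

**Step 4: bounds for each link.** At a leaf, $s_j=a_jv_{\tau(j)}$ is uniform on $\{0,\dots,a_j-1\}$.

At a non-leaf link $j$, let $R_j$ be the sum of the coefficients of the types not owned by leaves. Let $n_j(t)$ count its leaf children $c$ with $v_{\tau(c)}(t)>0$. Then $(Av)_j\le R_j+n_j$. The inequality is strict if $n_j\ge1$, or if a minus type contributes to $R_j$. Therefore
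$$s_j\le\begin{cases}R_j+n_j, & j\text{ special},\\ R_j-2+n_j, & j\text{ not special, with a non-leaf child},\\ R_j-2+\max\{n_j,1\}, & j\text{ not special, with only leaf children}.\end{cases}\tag{2}$$

Suppose there are $h$ leaves. The $R_j$ sum to at most $(\zeta+1)(m-h)$. At least $m-h-2$ links fall under the last two cases. So the terms $R_j$ and $R_j-2$ in (2) total at most
$$(\zeta-1)(m-h)+4.\tag{3}$$

*Case $\zeta\ge3$.* Bound $n_j$ and $\max\{n_j,1\}$ by the number of leaf children of $j$. Each leaf $c$ then adds $s_c+1$ to (3). Its mean is $(a_c+1)/2\le\zeta-1$.

*Case $\zeta=2$.* Every leaf $c$ has $a_c=2$ and $x_{\tau(c)}\in\mathbb Z+\frac12$. It adds $s_c$, and an indicator to $n_j$ at its parent, with total mean $1=\zeta-1$. It remains to handle the maximum in the third case of (2).

The types of two leaves with a common parent would form an integral set, which is impossible because $m>2$. So a link $j$ in the third case has exactly one child $c$. There are three possibilities.

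- If $(a_j,b_j)=(1,2)$, then $x_{\tau(j)}\in\mathbb Z+\frac12$ and $\{\tau(c),\tau(j)\}$ is integral. This is again impossible.
- If $(a_j,b_j)=(1,1)$, the column sum of $\tau(j)$ is one less than (3) allowed. This pays for replacing the maximum by $n_j+1$.
- If $(a_j,b_j)=(2,1)$, then $s_j=v_{\tau(c)}+2v_{\tau(j)}-1\in\{0,1\}$, and changing $z_j$ flips its value. Its mean is $1/2$, which is also the mean of $R_j-2+n_j$. We use $s_j$ itself in place of (2). It has period 4 and depends only on $z_c$ and $z_j$.

In both cases we have a bound $W_T(t)\le G_T(t)$, where $G_T$ has period $\Pi$ and
$$\mathbb EG_T(t)\le(\zeta-1)m+4 .$$
Changing one $z_j$ changes $G_T(t)$ by at most $\zeta+1$.

**Step 5: combining the atoms.** At most $d/M$ atoms have more than $M$ types. So $G=\sum_TG_T$ has mean at most $(\zeta-1)d+4d/M$. It depends on at most $d$ independent variables.

By (1), $G(t)>B$ has probability at most $\Pi^{-2}$ for each $t$. A union bound over one period gives phases that work for all $t$. Lemma 1(c) then supplies the blocks.

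**Step 6: $\zeta=1$.** Here the rates are half-integral, as for fractional matchings [15]. This is immediate for an atom with one type. In a larger atom, minimality forces every link to be touched by at least two types. There are at most $2m$ incidences and at least $m$ links, so the types form a cycle. The cycle is odd by linear independence. Consecutive rates have integer sums, so $2x_\tau$ is an integer for every type on it.

Thus, with uniform phases, $\sum_TW_T$ has period 2 and mean at most $d/2$. Apply (1) to the two residues of $t$. ∎

### D. Proof of Theorem 1

By Theorem 2, $\eta$ is at least every achievable $\gamma$. The statements for every $d$ follow from Lemma 1 and Proposition 1.

For part 1, Proposition 1 gives $\eta\le2\beta/\zeta$, which settles $\beta=0$. For $\beta>0$, apply Proposition 2 with $y=(\zeta+1)\sqrt{d\ln d}$. This corresponds to $p=2\beta/\zeta-O(\sqrt{\log d/d})$.

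For part 2, Proposition 2 with $p=1$ has $y=\Theta(d)$, so $1-\eta\le e^{-\Omega(d)}$. Proposition 1 gives $1-\eta\ge1/(d\zeta^d)$.

For part 3 with $\zeta\ge2$, fix $M$ with $4/M<\beta-\beta^*$ and apply Proposition 3 for large $d$. For $\zeta=1$, use the last statement of that proposition. ∎

## VI. Extensions to Functions with More Inputs

Suppose a single function takes at most $\zeta+1$ packets from any number of live sources and databases, each along its own path. Assume the live inputs of a request arrive together. The types are then arbitrary nonzero, nonnegative integer vectors with sum at most $\zeta+1$.

Theorem 2, Lemma 1 and Proposition 2 use only this bound on column sums, and the examples of Proposition 1 remain admissible. Parts 1 and 2 of Theorem 1, and its statements for every $d$, therefore carry over.

Proposition 3 uses the fact that a type touches at most two links. For the larger class, we know only that the cap needed for zero loss lies between $\beta^*d$ and $\zeta d$.

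## VII. Conclusions

In the single-function model with integer link capacities, a waiting queue of $\zeta d$ packets preserves the whole stability region, provided packets may be held in upstream queues. In the worst case and for large in-degree, $\zeta/2$ packets per incoming link are needed for almost all of the region, and $\max\{\zeta/2,\zeta-1\}$ for all of it.

We have not determined the constant in the exponent between these thresholds, or whether the loss is exactly zero at $\beta=\beta^*$. The policy guarantees rate stability only, and the delay cost of a cap remains open.
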